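# Multifractality of Multi-Parametric Gaussian Ensembles: Realization of Every Spectrum and a Sharp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity parameter formulation proposes that the eigenfunction statistics of Gaussian ensembles with independent entries depend on only two numbers. We prove that no finite number of continuous parameters suffices for this class. Every multifractal spectrum that a sequence of unit vectors can have is realized, at all orders $q>0$, by the typical eigenfunctions of ensembles with zero mean and semicircular level density. At orders $q\ge 1/2$, the spectrum can be prescribed while the local level statistics are held equal to those of a critical Brownian ensemble of any given coupling. Our examples are spatially inhomogeneous. We also prove a lower bound on the inhomogeneity of the variances. If the off-diagonal entries have zero mean and their variances differ by at most a factor $R$, then the fractal dimensions satisfy $R\ge N^{D_{1/2}-D_\infty-o(1)}$, whatever the diagonal. The bound is attained for every value of $D_{1/2}-D_\infty$ in $(0,1]$.

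## I. Introduction

The moments of the eigenfunction intensity tell whether the waves in a complex system are localized, extended, or something in between. At a critical point such as the Anderson transition, each moment is expected to scale with its own power of the system size. These powers form the multifractal spectrum [1]. It is natural to ask how much information about a system is needed to specify them.

Shukla [2] proposed an answer for Hermitian matrices whose entries are independent Gaussian variables with arbitrary means and variances. From diffusion equations, closed by approximations, she concluded that the level statistics depend on one complexity parameter $\Lambda$, and the eigenfunction statistics on $\Lambda$ and the size $N$. The proposal was tested numerically by matching critical Anderson, power-law banded and Brownian ensembles, and was developed further in [3]. Relations between level statistics and individual fractal dimensions have also been proposed for critical systems [4, 5].

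The best understood case is the Brownian, or Rosenzweig–Porter, ensemble, in which all off-diagonal variances are equal. Its fractal phase was predicted in [6] and established in [7, 8]. Arbitrary initial matrices are treated in [9], and all positive moments and the extreme components of the complex model are determined in [10]. Kutlin and Khaymovich [11] argued that such models, with regular diagonal disorder, are not genuinely multifractal even for heavy-tailed hopping. With unequal variances, field-theoretic methods give nontrivial exponents for power-law banded matrices [12] and for variances of product form [13]. These works start from a model and compute its exponents.

We consider the inverse problem: which spectra can occur, and what do they require of the variances? We know of no earlier solution. We find that all spectra occur, and that at orders $q\ge1/2$ they occur with prescribed critical level statistics. What survives for general variances is an inequality, in which the relevant parameter is the ratio of the largest to the smallest off-diagonal variance.

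The proofs use the fractional moment method [14] in a block form close to that of [15], and the estimates of [15, 16]. They also use spectral averaging [17] and the method of [18] for bounding components through minors.

Section II gives the definitions and results. Section III constructs ensembles with a given spectrum. Section IV does so at fixed level statistics and counts the parameters needed. Section V proves the lower bound and its sharpness, and Section VI concludes. Two resolvent estimates are proved in the appendices.

## II. Multi-Parametric Ensembles and Their Multifractal Spectra

An *ensemble* is an $N\times N$ Hermitian matrix $H$ whose entries $H_{xy}$, $x\le y$, are independent Gaussian variables with variances $h_{xy}$. The off-diagonal entries are real ($\beta=1$), or complex with independent real and imaginary parts of equal variance ($\beta=2$). All results hold in both cases. The ensemble is *centred* if all means vanish. A large mean matrix can impose any eigenbasis, so we consider only zero or diagonal means.

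Let $(\lambda_k,\psi_k)$ be the normalized eigenpairs, and put $I_q(\psi)=\sum_x|\psi(x)|^{2q}$. A *typical* eigenfunction is $\psi_k$ with $k$ chosen uniformly. A sequence of ensembles has *spectrum* $\tau$ at order $q$ if
$$-\frac{\log I_q(\psi_k)}{\log N}\longrightarrow\tau(q)$$
in probability over $H$ and $k$. This is a property of individual eigenfunctions, so it cannot be produced by averaging over eigenfunctions of different kinds. The fractal dimensions are $D_q=\tau(q)/(q-1)$ and $D_\infty=\lim_{q\to\infty}D_q$.

Call $\tau:(0,\infty)\to\mathbb R$ *admissible* if it is concave, $\tau(1)=0$, $\tau(0+)\ge-1$, and $\tau(q)/q$ is nondecreasing. The spectrum of any sequence of unit vectors is admissible. The four conditions express Hölder's inequality, normalization, $I_q\le N$, and the monotonicity of $\ell^p$ norms.

**Theorem 1.** *For every admissible $\tau$ there is a sequence of centred ensembles with spectrum $\tau$ at all $q>0$. Their level density tends to the semicircle density $\rho_{sc}$ on $[-2,2]$, and*
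$$\max_{x,y}h_{xy}\to0,\qquad \max_x\Big|\sum_yh_{xy}-1\Big|\to0. \tag{1}$$

By (1), the parameter $Y$ of [2, eq. (8)] equals $(1+o(1))/(\beta N)$, apart from its additive constant, whatever $\tau$ is. This is also its value for the Wigner–Dyson ensemble with the same level density.

To compare level statistics we use the critical Brownian ensemble
$$H^{\rm BE}=D+\frac{\sqrt t}{n}\,W. \tag{2}$$
Here $D$ is diagonal with $n$ independent entries of density $\rho_{sc}$, and $W$ is an independent GOE or GUE matrix with unit off-diagonal variance. The coupling $t$ is proportional to $\Lambda$, and $t=0$ is the Poisson case. Local statistics at energy $E$ are described by
$$\mathcal L_H(g,E)=\mathbb E\exp\Big[-\sum_k g\big(n(\lambda_k-E)\big)\Big].$$

**Theorem 2.** *Let $\tau$ be admissible, let $t\ge0$, and let $n\to\infty$ through powers of two. There are centred ensembles $H$ of size $N=(1+o(1))n$ which satisfy (1) and have spectrum $\tau$ at all $q\ge1/2$, such that*
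$$\int_{-2}^2\big|\mathcal L_H(g,E)-\mathcal L_{H^{\rm BE}}(g,E)\big|\,dE\to0 \tag{3}$$
*for every continuous $g\ge0$ of compact support.*

**Corollary.** *For every $p$ there is $c>0$ such that the following holds for arbitrarily large $N$. Take any $p$ real functions of the variance matrix that are continuous on $\{0<h_{xy}<N^{-1/4}\}$. Then there are two centred ensembles of size $N$ on which all these functions agree, an order $q\in(1,2]$, and a number $s>0$, such that $I_q(\psi_k)\le s$ in the first and $I_q(\psi_k)\ge N^cs$ in the second, each with probability at least $0.99$.*

The functions may include $Y$, the mean level density and the typical value of $I_2$, from which $\Lambda$ is formed in [2].

For the lower bound, define the *variance contrast*
$$R=\frac{\max_{x\ne y}h_{xy}}{\min_{x\ne y}h_{xy}}.$$

**Theorem 3.** *(a) Let $N\ge2$. Suppose that the off-diagonal entries have zero mean and positive variance; the diagonal means and variances are arbitrary. With probability at least $1-N^{-10}$,*
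$$\frac1N\sum_k\|\psi_k\|_1\|\psi_k\|_\infty\le C\sqrt R\,(\log N)^{3/2}, \tag{4}$$
*where $C$ is absolute. Hence, if such ensembles have a spectrum at all $q\ge1/2$, then $R\ge N^{D_{1/2}-D_\infty-o(1)}$.*

*(b) For each $\kappa\in(0,1]$ there are such ensembles with $R=N^{\kappa+o(1)}$, $D_q=\kappa$ for $1/2\le q<1$, and $D_q=0$ for $q>1$.*

For $\beta=2$, the power of the logarithm is also optimal at $R=1$. Indeed, Theorem 2.1 and Corollary 2.1 of [10] show that $\|\psi\|_1\|\psi\|_\infty$ has order $(\log N)^{3/2}$ for bulk eigenfunctions in the fractal Rosenzweig–Porter phase.

## III. Eigenfunctions of Weakly Coupled Wigner–Dyson Blocks

### A. Reduction to Polygonal Spectra

Let $q\alpha-f$ be a supporting line of an admissible $\tau$. Since $\tau(q)/q$ is nondecreasing, $f\ge0$. Comparison with $\tau$ at $0+$ and at $1$ gives $f\le\min(1,\alpha)$. A line supporting at $q=1$ has $f=\alpha$. Taking finitely many supporting lines and perturbing them slightly, we see that $\tau$ is a pointwise limit of functions
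$$\min_{0\le i\le r}(q\alpha_i-f_i),\qquad 0<f_0=\alpha_0<1,\quad 0<f_i<\min(1,\alpha_i)\ \ (i\ge1). \tag{5}$$

It suffices to prove Theorems 1 and 2 for (5). A diagonal choice then gives the general case for rational $q$ and a countable dense set of $g$. Monotonicity of $I_q$ in $q$, and (E2) below, give the remaining $q$ and $g$.

Let $n$, $n_i\asymp n^{f_i}$ and $L\asymp\log n$ be powers of two, and set
$$m_i=n^{f_i-\alpha_i},\qquad m_*=\max_{i\ge1}m_i .$$
Thus $m_0=1$, and $m_*$ is a negative power of $n$. We will give a typical eigenfunction weight about $m_i$ on a set of $n_i$ sites, for each $i$. Such a set contributes $n_i^{1-q}m_i^q\asymp n^{f_i-q\alpha_i}$ to $I_q$.

We write $X\prec Z$ if $\mathbb P(X>n^\epsilon Z)\to0$ for every $\epsilon>0$, and $X\approx Z$ if also $Z\prec X$.

### B. Estimates for Wigner–Dyson Blocks

A *standard block* of size $d$ is a GOE or GUE matrix $B$ with density proportional to $\exp(-\beta d\,{\rm Tr}B^2/4)$. We use three published facts. In them, $A$ is any fixed Hermitian matrix and $\phi$ any fixed vector, both real if $\beta=1$.

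**(E1)** [16] For $s\ge1$, $\ \mathbb P\big(\|(B+A)^{-1}\phi\|> s\sqrt d\,\|\phi\|\big)\le C/s$, with $C$ absolute.

**(E2)** [15] Add to $A$ a direct sum of independent standard blocks of total size $d$. The number $\mathcal N$ of eigenvalues in an interval $I$ satisfies $\mathbb E\,\mathcal N(\mathcal N-1)\cdots(\mathcal N-j+1)\le(Cd|I|)^j$ for all $j\ge1$, with $C$ absolute.

**(E3)** [19, 20] For some $c>0$, the normalized mean level density of $B$ is $\rho_{sc}+O(d^{-c})$, uniformly on compact subsets of $(-2,2)$. The two distribution functions differ by $O(d^{-c})$ everywhere.

**Lemma 1.** *Consider matrices of total size $d\le2n$.*

*(i) For a matrix as in (E2) whose level density tends to $\rho_{sc}$, a typical $k$ has $\sum_{l\ne k}|\lambda_l-\lambda_k|^{-1}\prec d$.*

*(ii) For a direct sum of at least $L$ independent standard blocks of size $n_i$, the distance from $E$ to the spectrum is $\prec1/d$, uniformly for $E$ in compact subsets of $(-2,2)$.*

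*(iii) Let the sites be divided into blocks $a$ of sizes $|a|$. If the spectrum is almost surely simple and the law is invariant under rotations within each block, then*
$$I_q(\psi_k)\approx\sum_a|a|^{1-q}\|\psi_{k,a}\|^{2q}, \tag{6}$$
*where $\psi_{k,a}$ is the restriction of $\psi_k$ to $a$.*

*Proof.* (i) By (E2), the mean number of pairs with $\lambda_k\in[-2,2]$ and $|\lambda_l-\lambda_k|\le s\le1$ is at most $Cd^2s$. With probability tending to one, no such pair is closer than $n^{-3}$. Summing over dyadic $s$, the other pairs contribute at most $CdL$ on average over $k$.

(ii) Put $\eta=\sqrt L/d$, so that $n_i\eta\to0$. By (E2) and (E3), each block has a level within $\eta$ of $E$ with probability at least $\mathbb E\mathcal N-\mathbb E\mathcal N(\mathcal N-1)\ge cn_i\eta$. All blocks fail with probability at most $e^{-c\sqrt L}$.

(iii) When $\psi_{k,a}\ne0$, its direction $\theta$ is uniform up to a phase. So $\max_x|\theta(x)|^2\le CL/|a|$ for all $a$, with probability tending to one. Then $I_q(\theta)$ lies between $|a|^{1-q}$ and $(CL/|a|)^{q-1}$. ∎

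**Lemma 2.** *Let $X$ be Hermitian with $|X_{ll'}|\le\varepsilon$, and let $\gamma=\sum_{l\ne k}|d_l-d_k|^{-1}\le1/(4\varepsilon)$. Then ${\rm diag}(d_l)+X$ has an eigenvector $e_k+v$ with $v_k=0$ and $\|v\|_1\le4\varepsilon\gamma$. Its eigenvalue satisfies $|\lambda-d_k|\le2\varepsilon$.*

*Proof.* On the ball $\{v_k=0,\ \|v\|_1\le1\}$ define
$$\lambda=d_k+[X(e_k+v)]_k,\qquad v'_l=\frac{[X(e_k+v)]_l}{\lambda-d_l}\quad(l\ne k). \tag{7}$$
Then $|\lambda-d_k|\le2\varepsilon\le|d_l-d_k|/2$, so $\|v'\|_1\le4\varepsilon\gamma\le1$. By Brouwer's theorem $v\mapsto v'$ has a fixed point, which gives the eigenvector. ∎

Next single out a standard block $B$ on a set $b$ of $d$ sites, independent of the rest of the matrix. Write
$$H=\begin{pmatrix}B&V^*\\V&H'\end{pmatrix},\qquad T(E)=-(H'-E)^{-1}V,\qquad\Sigma(E)=V^*T(E).$$
Decompose $B=B^0+u$, with $B^0$ traceless. The scalar $u$ is independent of $B^0$ and has a Gaussian density $\varrho$ of variance $2/(\beta d^2)$. Let $(\nu_j(E),\varphi_j)$ be the eigenpairs of $B^0+\Sigma(E)$, and let $\psi^{E,j}$ be the normalization of $(\varphi_j,T(E)\varphi_j)$.

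**Lemma 3.** *For measurable $\Phi\ge0$ that does not depend on the phase of its vector argument,*
$$\mathbb E\sum_k\|\psi_{k,b}\|^2\,\Phi(\lambda_k,\psi_k)=\int dE\;\mathbb E\sum_j\varrho\big(E-\nu_j(E)\big)\,\Phi(E,\psi^{E,j}). \tag{8}$$
*In particular,*
$$\mathbb E\sum_{\lambda_k\in I}\|\psi_{k,b}\|^2\le Cd|I|. \tag{9}$$

*Proof.* Fix everything except $u$. The analytic branches $\lambda_k(u)$ are nondecreasing, with derivatives $\|\psi_{k,b}\|^2$. Let $E$ lie outside the spectrum of $H'$. By the Schur complement formula, $E$ is an eigenvalue of $H$ exactly when $u=E-\nu_j(E)$ for some $j$, and the eigenvector is then $\psi^{E,j}$. Changing variables from $u$ to $\lambda_k(u)$ on each nonconstant branch gives (8).

With $\Sigma(E)$ frozen, the mean of $\sum_j\varrho(E-\nu_j)$ is the level density of $B+\Sigma(E)$ at $E$. This density is continuous, and is at most $Cd$ by (E2). ∎

### C. The Ensemble

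The sites form classes $0,\dots,r$. Class $0$, the *core*, has $n$ sites. Each other class has $n/L$ sites, so $N=(1+r/L)n$. Class $i$ is divided into blocks of size $n_i$, and each block $a$ carries an independent standard block $B_a$.

Label the core blocks by the dyadic subintervals of $[0,n)$ of length $n_0$. Label the blocks of class $i\ge1$ by those of length $Ln_i$. An *$i$-cell* is a dyadic interval of length
$$w_i=\max(n_0,L^2n_i).$$
It holds $w_i$ core sites and $w_i/L$ sites of class $i$, the latter in at least $L$ blocks.

Couple each core site to each class $i$ site of the same $i$-cell by an independent centred entry of variance
$$\sigma_i=m_i/w_i^2 .$$
There are no other entries. Condition (1) holds, and the semicircle law follows from the Hoffman–Wielandt inequality. The law is invariant under rotations within blocks, so (6) applies.

### D. Response at a Given Energy

Fix a core block $b$. For dyadic $w\ge n_0$, let $U_w$ be the union of the blocks whose labels lie in the dyadic interval of length $w$ containing $b$. It has at most $2w$ sites.

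Let $E$ be independent of $(H',V)$, with the law of a typical eigenvalue of $B_b$. By (E2) and (E3), its density is bounded and its law tends to $\rho_{sc}$. Fix a unit vector $\phi$ on $b$, and put $\xi=T(E)\phi$.

**Lemma 4.** *For $i\ge1$ and $w\in\{n_0,w_1,\dots,w_r\}$:*

*(a) $\|\xi\|^2\prec m_*$. The weight of $\xi$ on class $i$ is $\prec m_i$. Its weight outside $U_w$ is $\prec\max\{m_j:w_j>w\}$, where an empty maximum is zero.*

*(b) Some block $a$ of class $i$, determined by $E$ and $H'$, has $\|\xi_a\|^2\succ m_i$.*

*(c) ${\rm Tr}\,V^*|H'-E|^{-1}V\prec m_*$.*

*Proof.* (a) For a set $S$ of blocks other than $b$, define $\xi^S$ in the same way after deleting those blocks. Put $\xi^S_b=\phi$. The Schur complement formula gives, for $a\notin S\cup\{b\}$,
$$\xi^S_a=-(B_a+A)^{-1}\sum_{a'}H_{aa'}\,\xi^{S\cup\{a\}}_{a'}. \tag{10}$$
Here $A$ is Hermitian, and neither $A$ nor the sum depends on $B_a$. Also, $\xi^{S\cup\{a\}}$ is independent of the couplings $H_{aa'}$.

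Let $0<s<1$, and let $\sigma_{aa'}$ be the variance of the entries of $H_{aa'}$. Averaging over $B_a$ with (E1), and then over the couplings, gives
$$\mathbb E\|\xi^S_a\|^s\le C_s\sum_{a'}\big(|a|\sqrt{\sigma_{aa'}}\big)^s\,\mathbb E\|\xi_{a'}^{S\cup\{a\}}\|^s .$$
Iteration bounds $\mathbb E\|\xi_a\|^s$ by a sum over paths of blocks from $b$ to $a$, in which a step from $a'$ to $a$ has weight $C_s(|a|\sqrt{\sigma_{aa'}})^s$.

Say that a step between the core and class $i$ has type $i$. The type $i$ steps from a given block number at most $n$, and satisfy $\sum|a|\sqrt{\sigma_i}\le w_i\sqrt{\sigma_i}=\sqrt{m_i}$. Their total weight is therefore at most
$$\theta_i=C_sn^{1-s}m_i^{s/2}.$$
For $s$ close to $1$ and large $n$, $\sum_i\theta_i\le1/2$. The paths containing a step of type $i$ then have total weight at most $\sum_{j\ge1}j\,2^{1-j}\theta_i=4\theta_i$.

A path ending in class $i$ contains a step of type $i$. A path leaving $U_w$ contains a step of some type $j$ with $w_j>w$. Now use $(\sum\|\xi_a\|)^s\le\sum\|\xi_a\|^s$ and Markov's inequality, with $s$ arbitrarily close to $1$.

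(b) Among the matrices $B_a$ of class $i$ in the $i$-cell of $b$, take the eigenpair $(\mu,\chi)$ with $\mu$ nearest to $E$. By Lemma 1(ii), $|\mu-E|\prec1/w_i$. Condition on $E$ and these matrices.

The direction $\chi$ is coupled only to the core sites of the cell, by a Gaussian vector $g$ with entry variance $\sigma_i$. This vector is independent of the system with $\chi$ deleted. Let $G^\chi$ be the resolvent at $E$ of $H'$ with $\chi$ deleted, and let $g'$ be the part of $g$ outside $b$. Formula (10) for the one-dimensional block $\chi$ reads
$$\langle\chi,\xi\rangle=-\frac{\langle g,\xi^{\{\chi\}}\rangle}{\mu-E-\langle g',G^\chi g'\rangle}.$$
The numerator is conditionally Gaussian with variance at least $\sigma_i$, because $\xi_b^{\{\chi\}}=\phi$.

The modulus of the quadratic form has conditional mean at most $\sigma_i{\rm Tr}\,P|G^\chi|$, where $P$ projects on the core sites of the cell outside $b$. There are at most $N$ possible choices of $\chi$, and $E$ has bounded density. So, with probability tending to one, $E$ is at least $n^{-3}$ away from the spectra of $H'$ and of all the deleted matrices. Summing (9) over dyadic distances then gives ${\rm Tr}\,P|G^\chi|\prec w_i$.

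The denominator is thus $\prec1/w_i$ in modulus, and $|\langle\chi,\xi\rangle|^2\succ\sigma_iw_i^2=m_i$.

(c) The mean over $V$ is $n_0\sum_i\sigma_i{\rm Tr}\,P_i|H'-E|^{-1}$, where $P_i$ projects on the class $i$ sites of the $i$-cell. As in (b), this is $\prec\sum_in_0\sigma_iw_i\le\sum_{i\ge1}m_i$. ∎

### E. From a Given Energy to a Typical Eigenfunction

Fix $\epsilon>0$. Call a unit vector *good at $b$* if:

- its weight on $b$ is at least $1/2$;
- for each $i\ge1$, its weight on class $i$ is at most $n^\epsilon m_i$, and some block of that class has weight at least $n^{-\epsilon}m_i$;
- for each $w$ in Lemma 4, its weight outside $U_w$ is at most $n^\epsilon\max\{m_j:w_j>w\}$.

Let $(d_l,\phi_l)$ be the eigenpairs of $B_b$. Choose $j$ uniformly and put $E=d_j$. The frame $(\phi_l)$ is Haar distributed, independently of the eigenvalues and of $(H',V)$. For any matrix $Z$ independent of the frame, the Gaussian tail and small-ball estimates give
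$$\max_l\|Z\phi_l\|\prec n_0^{-1/2}\|Z\|_{\rm HS}\prec\|Z\phi_j\|. \tag{11}$$

Take $Z=|H'-E|^{-1/2}V$. By Lemma 4(c), the largest entry of $\Sigma(E)$ in this frame is $\prec m_*/n_0$. Lemmas 1(i) and 2 then give an eigenpair $(\nu,\varphi)$ of $B_b+\Sigma(E)$ with
$$\varphi=\phi_j+\sum_lv_l\phi_l,\qquad\|v\|_1\prec m_*,\qquad|\nu-E|\prec m_*/n_0 .$$
Next take $Z=PT(E)$, where $P$ projects on any of the sets in Lemma 4(a) or (b). By (11), $\|PT\varphi\|=(1+o(1))\|PT\phi_j\|$ in probability.

Consider the event $\Omega_j$ that the normalization of $(\varphi,T\varphi)$ is good at $b$ and that
$$\|v\|_1<\tfrac12,\qquad |\nu-E|\le\sqrt{m_*}/n_0,\qquad |u|\le L/n_0 .$$
Lemma 4 with $\phi=\phi_j$ shows that $\sum_j\mathbb P(\Omega_j)=(1-o(1))n_0$.

Now use (8), with $\Phi$ the indicator of being good at $b$. Let $d_j^0$ be the eigenvalues of $B^0$, and substitute $E=d_j^0+u$. If $\Omega_j$ holds for this $u$, then $B^0+\Sigma(E)$ has the eigenvalue $\nu-u$, and the associated vector is good. Its weight in (8) is
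$$\varrho(u+E-\nu)\ge(1-o(1))\varrho(u).$$
At fixed $E$, different $j$ give different eigenvectors, since $\|v\|_1<1/2$. The right side of (8) is therefore at least $(1-o(1))n_0$. Summing over the core blocks shows that a typical eigenfunction is good at some block with probability tending to one.

It remains to evaluate $I_q$ for such an eigenfunction, up to factors $n^{O(\epsilon)}$. By (6), it is at least $\max_in_i^{1-q}m_i^q$. For $q\ge1$, (6) and the bounds on the class weights give the matching upper bound.

For $q<1$, a set of $d$ sites with weight $m$ contributes at most $d^{1-q}m^q$. So $U_{n_0}$ contributes at most $(2n_0)^{1-q}$. Let $w'<w$ be consecutive values in $\{n_0,w_1,\dots,w_r\}$. The set $U_w\setminus U_{w'}$ has at most $2w$ sites. Its weight is at most $n^\epsilon m_i$ for some $i$ with $w\le w_i=L^2n_i$. It therefore contributes at most $(2L^2n_i)^{1-q}(n^\epsilon m_i)^q$. There is no weight outside the largest $U_w$.

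Since $\epsilon$ is arbitrary, $I_q\approx\max_in^{f_i-q\alpha_i}$. This proves Theorem 1. ∎

## IV. Multifractal Spectra at Fixed Level Statistics

Keep the same classes and blocks, and let $B$ now denote the direct sum of all the $B_a$. Replace the couplings as follows. For $x$ in class $i$ and $y$ in class $j$, put
$$H_{xy}=B_{xy}+\frac{\sqrt{s_{ij}}}{n}W_{xy},\qquad s_{00}=t,\quad s_{ij}=\min(m_i,m_j)\ \text{otherwise}. \tag{12}$$
Here $W$ is an independent GOE or GUE matrix with unit off-diagonal variance. The coupling term is invariant in law under rotations within each class. Again (1), (6) and the semicircle law hold.

### A. The Eigenfunctions

We show that a typical eigenfunction satisfies, for every class $i$,
$$\sum_{a\text{ in class }i}\|\psi_a\|\ \approx\ \max_{a\text{ in class }i}\|\psi_a\|\ \approx\ \sqrt{m_i}. \tag{13}$$
For $2q\ge1$, (6) then gives $I_q\approx\max_in_i^{1-q}m_i^q$, as required.

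Let $A$ be the restriction of $H$ to the core. Pass to an eigenbasis of $A$ and of the non-core $B_a$. There $H={\rm diag}(d_l)+X$, where $X$ is independent of the $d_l$. It has the law of the coupling term in (12) with $s_{00}=0$. With probability tending to one, all entries of $X$ in rows of class $i\ge1$ are at most $L\sqrt{m_i}/n$ in modulus.

For a typical core index $k$, Lemmas 1(i) and 2 give an eigenvector $e_k+v$ with
$$\|v\|_1\prec\sqrt{m_*},\qquad|\lambda-d_k|\prec\sqrt{m_*}/n. \tag{14}$$
Different $k$ give different eigenvectors, so these account for all but $o(N)$ eigenfunctions.

By (7), the sum of $|v_l|$ over class $i\ge1$ is $\prec\sqrt{m_i}$. Let $d_l$ be the class $i$ level nearest to $d_k$. By Lemma 1(ii), $|\lambda-d_l|\prec1/n$. Moreover $|X_{lk}|\succ\sqrt{m_i}/n$, while $|(Xv)_l|\prec\sqrt{m_im_*}/n$. Hence $|v_l|\succ\sqrt{m_i}$, which proves (13) for $i\ge1$.

For the core, work instead in an eigenbasis of the individual blocks $B_a$. Given $B$, the off-diagonal entries are centred with variances at most $C/n^2$, so Appendix A applies. Divide $[-2,2]$ into intervals $I$ of length $1/n$, and keep those with $F(z_I)\le n^\epsilon$. A typical eigenvalue lies in a kept interval, by Lemma 1(i) and the bound
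$$F(z_I)\le1+\frac2n\sum_{l\ne k}|\lambda_l-\lambda_k|^{-1}\qquad(\lambda_k\in I).$$
By (A1)–(A3), the sum of $\|\psi_k\|_1$ in this basis, over the kept intervals, is at most $CNLn^\epsilon$. Thus $\sum_a\|\psi_a\|\prec1$ for a typical eigenfunction. Its core weight tends to one by (14), so some core block has $\|\psi_a\|\succ1$. This proves (13).

### B. The Eigenvalues

By (14), all but $o(n)$ eigenvalues of $H$ and $A$ can be paired to within $o(1/n)$. The unpaired ones come within $O(1/n)$ of $E$ only for a set of energies of measure $o(1)$. Together with (E2), this reduces (3) to a comparison of $A$ with $H^{\rm BE}$ at a fixed $E\in(-2,2)$.

Both $n(A-E)$ and $n(H^{\rm BE}-E)$ have, up to a rotation, the form of a diagonal matrix plus an independent $\sqrt t\,W$. For the first, the diagonal is the union of $K=n/n_0$ independent rescaled block spectra. For the second, it consists of $n$ independent points. Let $\mathcal N(s)$ and $\mathcal N'(s)$ count the respective points between $0$ and $s$. We verify the hypotheses of Appendix B.

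First, with probability tending to one, both configurations lie in $[-5n,5n]$. They then have at most $L^2(1+|I|)$ points in each interval $I$, by the factorial moment bounds and a union bound over unit intervals.

Second, consider the window $[-n^\delta,n^\delta]$. For one block, the number of points there has mean $O(n^\delta/K)$ and second factorial moment $O(n^{2\delta}/K^2)$. Its points are therefore within $O(n^{2\delta}/K^2)$, in total variation, of a Poisson process with the same intensity. By (E3), the union is within $O(n^{2\delta}/K+n^\delta n_0^{-c})$ of a Poisson process of intensity $\rho_{sc}(E+s/n)$. The independent points obey the same bound. For small $\delta>0$ we can thus couple the configurations to agree in the window with probability tending to one.

Third, independence of the blocks and (E2) give
$${\rm Var}\,\mathcal N(s)\le C|s|+C\min(s^2,n^2)/K,$$
and the same bound holds for $\mathcal N'$. Comparing the means by (E3), we obtain, for some $c>0$,
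$$\mathbb E|\mathcal N(s)-\mathcal N'(s)|\le C|s|^{1/2}+Cn^{-c}\min(|s|,n).$$
The integral of this bound against $s^{-2}$ over $|s|\ge n^\delta$ is at most a negative power of $n$.

Appendix B now shows that the difference of the two resolvent traces tends to zero in probability, at every fixed $z$ with ${\rm Im}\,z>0$. Any continuous $g$ of compact support can be approximated to within $\epsilon/(1+s^2)$ by a finite combination of the functions ${\rm Im}(s-z)^{-1}$. The error is controlled by the imaginary parts of the traces at $z=i$. For $A$ this has bounded mean by (E2), and the other differs from it by $o(1)$.

Hence the two Laplace functionals differ by $o(1)$ at each $E$. Dominated convergence gives (3) and completes the proof of Theorem 2. ∎

### C. The Number of Parameters

To prove the Corollary, put $r=p+1$ and choose $1=q_0<q_1<\dots<q_r\le2$. Take the tangents to $(q-1)(1-q/8)$ at these points:
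$$\alpha_i=\frac98-\frac{q_i}4,\qquad f_i=1-\frac{q_i^2}8 .$$
They satisfy the conditions in (5), and line $i$ is the unique minimizer at $q_i$. Both facts persist when $(\alpha_1,\dots,\alpha_r)$ varies over a sphere of small radius $\delta$ about these values.

Use (12) with $t=1$. The size is constant on the sphere. The variances depend continuously on $\alpha$, and lie in $(0,N^{-1/4})$ because $f_i\ge1/2$. By the Borsuk–Ulam theorem, the $p$ given functions agree at some pair of antipodal points.

At these two points some $\alpha_i$ differs by at least $2\delta/\sqrt r$, and so does $\tau(q_i)=q_i\alpha_i-f_i$. The estimates of Section IV A are uniform on the sphere. The Corollary follows with $c=\delta/\sqrt r$. ∎

## V. The Parameter $R$

### A. The Lower Bound

Scale $H$ so that the off-diagonal variances lie in $[1,R]$, and work on the event (A1) of Appendix A. Put $M=32C_0\log N$.

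Divide the real line into intervals of length $\sqrt M$. Repeatedly discard intervals that contain no eigenvalue, and halve those with $F(z_I)>M$. Passing from an interval to one of its halves reduces each term of $F$ by a factor of at most $8$. So every interval that arises has either $|I|=\sqrt M$ or $F(z_I)\ge M/8$.

In both cases (A1) gives $\Gamma_x(z_I)\ge M/32$. By (A2),
$$\|\psi_k\|_\infty\le8|I|/\sqrt M\qquad(\lambda_k\in I). \tag{15}$$
Since $\|\psi_k\|_\infty\ge N^{-1/2}$, every retained interval has length at least $\frac18\sqrt{M/N}$. The process therefore stops. It leaves at most $N$ disjoint intervals that cover the spectrum and have $F(z_I)\le M$.

On these intervals, (A1) gives $\Gamma_x\le4RM$, so by (A2)
$$\sum_{\lambda_k\in I}|\psi_k(x)|\le4M\sqrt R\,|G_{xx}(z_I)| .$$
Multiply by (15), sum over $I$, and use (A3). For every site $x$,
$$\sum_k\|\psi_k\|_\infty|\psi_k(x)|\le32\sqrt{MR}\sum_I|I|\,|G_{xx}(z_I)|\le C\sqrt R\,(\log N)^{3/2}.$$
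Averaging over $x$ gives (4).

Finally, $\|\psi\|_1=I_{1/2}$, and $\|\psi\|_\infty^{2(q-1)}\ge I_q$ for $q>1$. A typical term in (4) is therefore at least $N^{(D_{1/2}-D_q)/2-o(1)}$. Letting $q\to\infty$ proves Theorem 3(a). ∎

### B. Ensembles Attaining the Bound

Take one non-core class, with $n_1\asymp n^{1-\epsilon}$ and $m_1=n^{-\epsilon}$. Replace the core blocks by ${\rm diag}(1/n,2/n,\dots,1)$, and add $\sqrt{m_1}\,W/n$ on all sites. The contrast is of order $n^{1+2\epsilon}$.

For a core level $d_k=k/n$ we have $\sum_{l\ne k}|d_l-d_k|^{-1}\prec n$. This is a harmonic sum for the core levels, and follows from (E2) for the others. The argument leading to (14), and to (13) for $i=1$, therefore applies. A typical eigenfunction has weight tending to one on a single core site, and
$$I_q\approx\max\big(1,\ n_1^{1-q}m_1^q\big)\qquad(q\ge1/2).$$

Now take $\lceil n^{1/\kappa-1}\rceil$ independent copies. Shift the $j$th copy by $jS$, and couple different copies with variance $m_1/n^2$. This does not change the contrast. As $S\to\infty$ at fixed size, the eigenfunctions converge almost surely to those of the separate copies.

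Choose $S$ large enough for each $n$, and let $\epsilon\to0$ slowly. Then $R=N^{\kappa+o(1)}$, and typically $I_q=N^{\kappa\max(1-q,0)+o(1)}$. This proves Theorem 3(b). ∎

## VI. Conclusion

Independence and Gaussianity of the matrix elements place no restriction on the multifractal spectrum, even when all means vanish and the level density is fixed. At orders $q\ge1/2$, fixing critical Brownian level statistics adds no restriction either. The formulation of [2] therefore cannot be made valid for the whole class by redefining $\Lambda$, or by adding finitely many continuous parameters. A general statement does survive as an inequality: for diagonal means, a width $D_{1/2}-D_\infty=\kappa$ requires a variance contrast of at least $N^{\kappa-o(1)}$.

Our examples contain inequivalent classes of sites. They do not exclude universal relations, such as that of [5], for statistically homogeneous models. We also leave open whether Theorem 2 extends below $q=1/2$, and the least contrast needed for each individual spectrum.

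## Appendix A: Intensities in a Spectral Window

Let the off-diagonal entries be centred, with $0\le h_-\le h_{xy}\le h_+$, and let the diagonal be arbitrary. For $\eta={\rm Im}\,z>0$ put
$$G=(H-z)^{-1},\qquad F(z)=\sum_k\frac{\eta^2}{|\lambda_k-z|^2},\qquad\Gamma_x(z)=\eta\,{\rm Im}\big(-1/G_{xx}\big).$$
We claim that there is an absolute $C_0$ such that, with probability at least $1-N^{-10}$, for all $x$ and $z$,
$$h_-\max\big(0,\ F/2-C_0\log N\big)\le\Gamma_x-\eta^2\le h_+\big(2F+C_0\log N\big). \tag{A1}$$

Let $\mu_j$ be the ordered eigenvalues of the minor without site $x$. Let $g_j$ be the components of column $x$ in its eigenbasis. The Schur complement formula gives
$$\Gamma_x=\eta^2+\sum_ja_j|g_j|^2,\qquad a_j=\frac{\eta^2}{|\mu_j-z|^2}\le1 .$$
Given the minor, $g$ is centred Gaussian with covariance between $h_-$ and $h_+$. Apply chi-square tail bounds to all sites $x$ and all intervals $J$ of indices. With the stated probability,
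$$h_-\big(|J|/2-C\log N\big)\le\sum_{j\in J}|g_j|^2\le h_+\big(2|J|+C\log N\big)$$
for all of them. Each set $\{j:a_j>s\}$ is such an interval. Integrate over $0<s<1$, and use $|\sum_ja_j-F|\le1$, which follows from interlacing. This proves (A1).

For an interval $I$, let $z_I$ be its midpoint plus $i|I|$. Each $\lambda_k\in I$ has $\eta^2/|\lambda_k-z_I|^2\ge1/2$. So $I$ holds at most $2F(z_I)$ eigenvalues, and
$$\sum_{\lambda_k\in I}|\psi_k(x)|^2\le2\eta\,{\rm Im}\,G_{xx}=2\Gamma_x|G_{xx}|^2 .$$
Using $|G_{xx}|\le\eta/\Gamma_x$ and the Cauchy–Schwarz inequality, we obtain, at $z=z_I$,
$$\max_{\lambda_k\in I}|\psi_k(x)|^2\le\frac{2|I|^2}{\Gamma_x},\qquad\sum_{\lambda_k\in I}|\psi_k(x)|\le2\sqrt{F\,\Gamma_x}\;|G_{xx}|. \tag{A2}$$

Finally, take disjoint intervals of total length $S$, each of length at least $s$. For real $y$ and $u\in I$ we have $|u-y|+s\le\frac52|y-z_I|$. Since $G_{xx}$ is the Stieltjes transform of a probability measure,
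$$\sum_I|I|\,|G_{xx}(z_I)|\le\frac52\sup_y\int_{\bigcup I}\frac{du}{|u-y|+s}\le5\log(1+S/s). \tag{A3}$$

## Appendix B: Influence of Distant Initial Levels

Fix $t\ge0$, $\delta>0$ and $z$ with $\eta={\rm Im}\,z>0$. Let $D$ and $D'$ be diagonal matrices of size $n$, each with at most $L^2(1+|I|)$ entries in every interval $I$. Suppose their entries in $[-n^\delta,n^\delta]$ agree. Let $\mathcal N(s)$ and $\mathcal N'(s)$ count their entries between $0$ and $s$.

We claim that $D+\sqrt t\,W$ and $D'+\sqrt t\,W'$ can be coupled, independently of $z$, so that for large $n$ their resolvents satisfy
$$\mathbb E\,|{\rm Tr}\,G(z)-{\rm Tr}\,G'(z)|\le CL^5\int\frac{|\mathcal N(s)-\mathcal N'(s)|}{s^2}\,ds. \tag{B1}$$

First consider any diagonal $(d_y)$ with at most $2n$ entries, of which at most $3L^2(1+|I|)$ lie in any interval $I$. Put $\omega=z+t\,{\rm Tr}\,G$ and $v={\rm Im}\,\omega$. For the resolvent $G^{(y)}$ of a minor,
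$$|{\rm Tr}\,G-{\rm Tr}\,G^{(y)}|\le1/\eta,\qquad\|G^{(y)}\|_{\rm HS}^2=\eta^{-1}{\rm Im\,Tr}\,G^{(y)} .$$
The Schur complement formula and the concentration of Gaussian quadratic forms therefore give, with probability at least $1-n^{-10}$,
$$1/G_{yy}=d_y-\omega+\varepsilon_y,\qquad|\varepsilon_y|\le L^2(1+\sqrt v)\quad\text{for all }y .$$

If $v\ge L^5$, then $|\varepsilon_y|\le v/2$ and ${\rm Im}\,G_{yy}\le6v/|d_y-\omega|^2$. Summing over $y$ gives $v\le CL^2$, a contradiction. Hence $v<L^5$ and $|\varepsilon_y|\le L^5$.

It follows that $|G_{yy}|\le2/|d_y-\omega|$ for all but $CL^7$ sites, and $|G_{yy}|\le1/\eta$ for the rest. Thus $|\omega|\le CL^7$. If $|d_x|\ge n^\delta$, we conclude that
$$|(G^2)_{xx}|\le\eta^{-1}|G_{xx}|^2\,{\rm Im}(-1/G_{xx})\le CL^5d_x^{-2}.$$
On the exceptional event, use
$$|(G^2)_{xx}|\le\|Ge_x\|^2\le\frac{(1+\sqrt t\,\|We_x\|/\eta)^2}{|d_x-z|^2}.$$
Since $\partial\,{\rm Tr}\,G/\partial d_x=-(G^2)_{xx}$, these bounds give
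$$\mathbb E\,\big|\partial\,{\rm Tr}\,G/\partial d_x\big|\le CL^5d_x^{-2}. \tag{B2}$$

Now pair the $j$th positive entry of $D$ with the $j$th positive entry of $D'$, counting from the origin, and do the same for the negative entries. Place a missing partner at $+\infty$ or $-\infty$, which amounts to deleting that site. Use one matrix $W$, indexed by the pairs, and move the entries to their partners one at a time.

Every intermediate configuration satisfies the hypotheses of (B2), and a moving entry stays outside $(-n^\delta,n^\delta)$. The number of entries that cross $s$ is $|\mathcal N(s)-\mathcal N'(s)|$. Integrating (B2) proves (B1).
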